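# Exact Simulation and Posterior Sampling for Partially Observed McKean–Vlasov Diffusions Without Ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the continuous-time posterior of the parameter and hidden states of a partially observed McKean–Vlasov diffusion, on a fixed time interval, can be sampled without error. The coefficients are smooth with bounded derivatives, and the diffusion matrix is bounded and may be degenerate. Cost counts real-number operations and point evaluations. We construct a sampler that uses only upper bounds on the model and no non-degeneracy constant. It halts almost surely with an exact output if and only if the Malliavin matrices of the transitions between observation times are almost surely invertible. Under a quantitative Hörmander condition its cost has a finite moment of any prescribed order, so a mean square error of $\epsilon^2$ has expected cost $\mathcal O(\epsilon^{-2})$. Conversely, a sampler that remains valid under small time-dependent perturbations of the drift can only produce an absolutely continuous law. For coefficients analytic in a strip the two results meet: such an exact sampler exists if and only if the posterior has a Lebesgue density.

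## 1 Introduction

This article concerns Bayesian inference for a McKean–Vlasov (MV) stochastic differential equation (SDE) observed with noise at finitely many times. Jasra and Wu [16] point out the main obstacle. Neither the transitions nor the laws entering the coefficients are available, so the likelihood has no evident non-negative unbiased estimator. They discretize time, replace the laws by particle systems and use multilevel Markov chain Monte Carlo. This gives a mean square error (MSE) of order $\epsilon^2$ at cost $\mathcal O(\epsilon^{-6})$. Ning and Wu [23] extend the approach to law-dependent noise. Filtering and likelihood-based estimation are treated in [2, 15].

For ordinary SDEs, discretization can sometimes be avoided. Beskos and Roberts [5] sample exactly when the equation reduces to one with unit noise and gradient drift. Blanchet and Zhang [7] treat uniformly elliptic multivariate equations, at infinite expected cost. Blanchet, Jin and Liu [6] recently achieved finite expected cost for multivariate diffusions and their bridges.

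To the best of our knowledge, all generic exact samplers rely on ellipticity. This excludes kinetic models, oscillators with inertia and self-propelled particles, where the noise acts on only some coordinates. Even in [16] the diffusion matrix is only assumed invertible at each point, and in the second example there it tends to zero at infinity. It is therefore natural to ask how much noise exact inference requires.

Our contributions are listed below. Throughout, the coefficients are smooth with bounded derivatives, and the diffusion matrix is bounded.

- We give a sampler for the continuous-time posterior that needs no information about non-degeneracy. It is exact precisely when the Malliavin matrices of the transitions are almost surely invertible (Theorem 4.1).
- Under a quantitative Hörmander condition its cost has a finite moment of any order chosen in advance. An MSE of $\epsilon^2$ then costs $\mathcal O(\epsilon^{-2})$ on average, with no bias (Theorem 4.2).
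- No algorithm that stays valid under small time-dependent changes of the drift can produce any of the singular part of the posterior. For coefficients analytic in a strip, a Lebesgue density is necessary and sufficient for such an algorithm to be exact (Theorem 4.3).
- Ellipticity at every point, as assumed in [16], suffices for exactness but not for finite expected cost (Proposition 5.1).

The results contain the exact simulation of an ordinary SDE at finitely many times, and they appear to be new in that case too.

The idea is to split each transition law into layers according to the size of the Malliavin determinant. Each layer has a smooth density, with bounds that involve only upper bounds on the coefficients. After a change of variables, the Malliavin matrix solves an SDE with bounded smooth coefficients. The mass and density of each layer can therefore be computed deterministically with a guaranteed error. Hörmander's condition is never used by the algorithm; it only shows that expensive layers are rarely selected.

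Several ingredients are borrowed. Rejection sampling from guaranteed approximations of a density is Devroye's series method [11, 12]. Localized integration by parts is standard; see [3, 26]. Our deterministic solver combines cubature on Wiener space [21], recombination [20] and the Taylor method for MV equations [9, 10]. The impossibility proof uses the area formula as in [8]. Converses to Malliavin's criterion were studied for analytic Wiener functionals in [19] and for Wiener chaos in [25]. We prove the version needed here by a short hypercontractivity argument.

These are complexity results. They use many more derivatives than the two in [16], we do not track the constants in the dimension or the horizon, and we make no claim of practical efficiency.

Section 2 sets out the model and the meaning of exact sampling. Section 3 describes the algorithms, Section 4 contains the theorems and Section 5 gives examples. The technical proofs are in Appendix A.

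## 2 Problem Formulation

### 2.1 Model

Let $T\in\mathbb N$, $\theta\in\Theta\subseteq\mathbb R^{d_\theta}$ and $X_0=x_0\in\mathbb R^d$. On $[0,T]$ consider
$$
dX_t=a_\theta\big(t,X_t,\overline\xi_\theta(X_t,\mu_{t,\theta})\big)dt+\sigma_\theta\big(t,X_t,\overline\xi_\theta(X_t,\mu_{t,\theta})\big)dW_t,\qquad \overline\xi_\theta(x,\mu)=\int\xi_\theta(x,y)\mu(dy).\tag{2.1}
$$
Here $W$ is an $m$-dimensional Brownian motion, $\mu_{t,\theta}$ is the law of $X_t$ and $\xi_\theta$ is vector-valued. The observation $y_k$ has density $G_\theta(X_k,y_k)$ given the path, independently for $k=1,\dots,T$. The prior $\nu$ has a Lebesgue density. All functions are jointly measurable in $\theta$ and their other arguments. The following assumption is always in force.

**(D1)** The functions $a_\theta,\sigma_\theta,\xi_\theta$ are smooth. For every $r$ there is $B_r<\infty$ which bounds $|x_0|$, $|a_\theta(0,0,0)|$, $|\xi_\theta(0,0)|$, $|\sigma_\theta|$ and all partial derivatives of $a_\theta,\sigma_\theta,\xi_\theta$ of orders $1$ to $r$, uniformly in $\theta$. The density $G_\theta$ is continuous in $x$, and $0<G_\theta\le\overline G$ for a known constant $\overline G$.

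The drift may grow linearly, and nothing is assumed about the rank of $\sigma_\theta$. The coefficients are Lipschitz, so (2.1) has a unique strong solution, with moments of all orders [27].

Write $\mathbb P_\theta$ for probability at a fixed $\theta$, and $\mathbb P$ when $\theta\sim\nu$. The posterior is
$$
\pi(\varphi)=\frac{\mathbb E[\varphi(\theta,X_{1:T})\,\mathsf G]}{\mathbb E[\mathsf G]},\qquad \mathsf G=\mathsf G(\theta,X_{1:T})=\prod_{k=1}^T\frac{G_\theta(X_k,y_k)}{\overline G}.\tag{2.2}
$$
Simulation of $X_{1:T}$ alone is the case where $G$ is constant and nothing depends on $\theta$. We usually omit $\theta$ from the notation, and we put $\langle x\rangle=(1+|x|^2)^{1/2}$.

### 2.2 Malliavin Matrices

Define the frozen coefficients
$$
b(t,x)=a(t,x,\overline\xi(x,\mu_t)),\qquad s(t,x)=\sigma(t,x,\overline\xi(x,\mu_t)),
$$
and let $s_1,\dots,s_m$ be the columns of $s$. Then $X$ solves the ordinary SDE $dX_t=b\,dt+s\,dW_t$. Let $J_{u,t}$ be the Jacobian of its flow from time $u$ to time $t$, taken along $X$. For $k=1,\dots,T$ put
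$$
\gamma_k=\int_{k-1}^kJ_{u,k}\,(ss^\top)(u,X_u)\,J_{u,k}^\top\,du,\qquad \Lambda_k=\det\big(\gamma_k(I_d+\gamma_k)^{-1}\big)\in[0,1).\tag{2.3}
$$
Thus $\gamma_k$ is the Malliavin matrix of the $k$-th transition. It is invertible exactly when $\Lambda_k>0$. Let $\mathsf N$ be the event that $\Lambda_1,\dots,\Lambda_T$ are all positive.

### 2.3 Exact Sampling

An algorithm works with real numbers and may store finitely many constants. Each of the following costs one unit:

- an arithmetic operation, comparison, integer part, exponential or logarithm;
- a draw from $\nu$ or from the uniform law $\mathcal U_{[0,1]}$;
- an evaluation of $a$, $\sigma$, $\xi$ or $G$ at one point.

The algorithm has no other access to these functions. It may fail to halt, so its output has a sub-probability law $Q$. We call it *sound* for a model if $Q\le\pi$, and *exact* if $Q=\pi$. A sound algorithm is exact if and only if it halts almost surely.

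For one fixed model, the answer could be built into the algorithm. An impossibility statement therefore needs some robustness requirement, and we use a weak one. An algorithm is *locally sound* at a model if, for some $r$ and $\epsilon_0>0$, it is sound for every model obtained by adding to the drift a smooth function $\zeta(t)$ with $\|\zeta\|_{C^r}\le\epsilon_0$.

## 3 Methodology

### 3.1 Introduction

Fix $p\ge1$, the order of the moment of the cost that we wish to control, and set $\delta=1/(4p)$. Section 3.2 gives a deterministic approximation of the joint law of the state and its Malliavin matrix. Section 3.3 turns it into a sampler for one transition. Section 3.4 gives the posterior sampler.

### 3.2 Approximating the Laws

Fix $k$. For $t\in[k-1,k]$, let $\gamma(t)$ be the integral in (2.3) with terminal time $t$ in place of $k$. With $A_0=\partial_xb$ and $A_j=\partial_xs_j$,
$$
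d\gamma=\Big(ss^\top+A_0\gamma+\gamma A_0^\top+\sum_{j\ge1}A_j\gamma A_j^\top\Big)dt+\sum_{j\ge1}(A_j\gamma+\gamma A_j^\top)dW^j .
$$
Put $\Gamma=(I_d+\gamma)^{-1}$ and $\overline\Gamma=I_d-\Gamma$. Then $\gamma\Gamma=\overline\Gamma$ and $\gamma\Gamma\gamma=\gamma-\overline\Gamma$, so Itô's formula gives
$$
\begin{aligned}
d\Gamma={}&-\big(\Gamma ss^\top\Gamma+\Gamma A_0\overline\Gamma+\overline\Gamma A_0^\top\Gamma\big)dt-\sum_{j\ge1}\big(\Gamma A_j\overline\Gamma+\overline\Gamma A_j^\top\Gamma\big)dW^j\\
&+\sum_{j\ge1}\big(\Gamma A_j\overline\Gamma A_j\overline\Gamma-\Gamma A_j\overline\Gamma A_j^\top\Gamma+\overline\Gamma A_j^\top\Gamma A_j\overline\Gamma+\overline\Gamma A_j^\top\overline\Gamma A_j^\top\Gamma\big)dt .
\end{aligned}\tag{3.1}
$$
Moreover $\Lambda_k=\det\overline\Gamma_k$.

Since $0\le\Gamma\le I_d$, we may multiply the coefficients in (3.1) by a fixed smooth cutoff in $\Gamma$, compactly supported and equal to one on that set. We do so, and we treat test functions of $\Gamma$ in the same way. We write $\mathbb E_{k,x}$ for expectation when $(X,\Gamma)$ starts from $(x,I_d)$ at time $k-1$, with $b$ and $s$ unchanged.

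Let $Z$ denote either $X$ or $(X,\Gamma)$, and write its equation as $dZ=\beta_0\,dt+\sum_{j\ge1}\beta_j\,dW^j$. Set
$$
L_0=\partial_t+\beta_0\cdot\nabla+\tfrac12\sum_{j\ge1}\nabla^2[\beta_j,\beta_j],\qquad L_j=\beta_j\cdot\nabla\quad(j\ge1).
$$
For a non-empty word $\mathbf j=(j_1,\dots,j_l)$ in the letters $0,\dots,m$, let $\|\mathbf j\|$ be $l$ plus the number of zeros. Put $\beta_{\mathbf j}=L_{j_1}\cdots L_{j_{l-1}}\beta_{j_l}$. Let $\mathcal I_{\mathbf j}$ be the corresponding iterated Itô integral on $[0,1]$, with $dW^0=dt$.

Fix an integer $\rho\ge4$. By Tchakaloff's theorem [4], some finitely supported random vector $(\widehat{\mathcal I}_{\mathbf j})_{\|\mathbf j\|<\rho}$ has the same moments up to degree $\rho$ as $(\mathcal I_{\mathbf j})_{\|\mathbf j\|<\rho}$.

The coefficients $\beta_{\mathbf j}$ depend on the unknown laws through
$$
M_{i,\alpha}(t,x):=\partial_t^i\partial_x^\alpha\,\overline\xi(x,\mu_t)=\int\big(L_0^i[\partial_x^\alpha\xi(x,\cdot)]\big)(t,y)\,\mu_t(dy),\qquad 2i+|\alpha|\le\rho.\tag{3.2}
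$$
Here $L_0$ is the operator of $X$, and the equality follows from Itô's formula. The integrand involves only those $M_{i',\alpha'}(t,y)$ with $2i'+|\alpha'|\le2(i-1)$. So (3.2) is a recursion in $i$.

Given a finitely supported probability $\kappa$ and a step size $h$, run this recursion with $\kappa$ in place of $\mu_t$. Replace the derivatives of $a,\sigma,\xi$ by forward difference quotients of step $h^\rho$. Call the resulting approximations $\widetilde\beta_{\mathbf j}(t,z;\kappa)$. The exponent $q\ge1$ below is fixed in Lemma A.1.

> **Algorithm 1: Approximating the laws.** Input $k$, $x$ and $h$ with $1/h\in\mathbb N$.
>
> A *step from time $t$ in environment $\kappa$* acts on a finitely supported probability in two stages.
>
> - Each atom $z$ with $\langle z\rangle^q\le h^{-1/2}$ is spread according to the law of $z+\sum_{\|\mathbf j\|<\rho}h^{\|\mathbf j\|/2}\widetilde\beta_{\mathbf j}(t,z;\kappa)\widehat{\mathcal I}_{\mathbf j}$. Other atoms do not move.
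> - In each cube of a grid of side $\sqrt h$, the atoms are given new non-negative weights so that only a bounded number remain and all moments of degree below $\rho$ are preserved.
>
> 1. Put $\kappa_0=\delta_{x_0}$. For $t=0,h,\dots,T-h$, obtain $\kappa_{t+h}$ from $\kappa_t$ by a step for $X$ in environment $\kappa_t$.
> 2. Start from the point mass at $(x,I_d)$ at time $k-1$. Make steps for $(X,\Gamma)$ in the environments $\kappa_t$ until time $k$, and output the resulting measure.

The second stage is Carathéodory's reduction. It removes one atom at a time by solving a linear system of fixed size.

### 3.3 Sampling One Transition

Fix an explicit smooth non-decreasing function $\psi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\psi_n(\lambda)=\psi(2^n\lambda)$ and $\chi_n=\psi_n-\psi_{n-1}$. On $[0,1]$ we have $\chi_n\ge0$ and $\sum_{n\ge1}\chi_n=\mathbf 1_{(0,1]}$. Given $k$ and $x$, define
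$$
S_n=\mathbb E_{k,x}[\psi_n(\Lambda_k)],\qquad w_n=S_n-S_{n-1},\qquad g_n(y)\,dy=\mathbb E_{k,x}[\chi_n(\Lambda_k);X_k\in dy].
$$
We call $g_n$ the $n$-th layer. Its mass is $w_n$, and $S_0=0$.

Let $\varpi(y)=\prod_{i=1}^d\frac12(1+|y_i|)^{-2}$, a density that can be sampled by inversion. Lemmata A.2–A.3 show that $g_n$ exists. They also provide constants $C_0,c_0$ such that, with $K_n=C_0(2^n\langle x\rangle)^{c_0}$, the following hold.

**(P1)** Each of $S_n$, $w_n$ and $g_n(y)$ can be computed with error at most $\eta\in(0,1]$ at cost at most $K_n\eta^{-\delta}$.

**(P2)** $g_n\le K_nw_n^{1-\delta}\varpi$.

To *compare* a number $u$ with a quantity in (P1), compute the quantity with errors $\eta=1/2,1/4,\dots$. Stop when the approximation differs from $u$ by more than $\eta$.

> **Algorithm 2: One transition.** Input $k$ and $x$.
>
> 1. Draw $U\sim\mathcal U_{[0,1]}$. Compare $U$ with $S_1,S_2,\dots$ and stop at the first $n$ with $U<S_n$.
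> 2. Compute $w_n$ with errors $\eta=1/2,1/4,\dots$ until the approximation $\widetilde w$ satisfies $\widetilde w\ge3\eta$. Put $M=K_n(\widetilde w+\eta)^{1-\delta}$.
> 3. Draw $y\sim\varpi$ and $U'\sim\mathcal U_{[0,1]}$, and compare $U'M\varpi(y)$ with $g_n(y)$. If the former is smaller, output $y$. Otherwise repeat this step.

### 3.4 Final Algorithm

> **Algorithm 3: Posterior sampler.**
>
> 1. Draw $\theta\sim\nu$.
> 2. For $k=1,\dots,T$, obtain $x_k$ from Algorithm 2 with input $(k,x_{k-1})$.
> 3. With probability $\mathsf G(\theta,x_{1:T})$, output $(\theta,x_{1:T})$. Otherwise return to step 1.

## 4 Theory

The first theorem makes no non-degeneracy assumption.

**Theorem 4.1.** *Let $p\ge1$. There are $r$ and $c$, depending only on $p$ and the dimensions, with the following property. For each $B<\infty$, the constants in Algorithms 1–2 and a constant $C$ can be fixed in terms of $p,B,T$ and the dimensions so that, for every model satisfying (D1) with $B_r\le B$:*

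1. *For each $\theta$, the output of step 2 of Algorithm 3 has sub-probability law $\mathbb P_\theta(\{X_{1:T}\in\cdot\}\cap\mathsf N)$.*
2. *Algorithm 3 is sound. It is exact if and only if $\mathbb P(\mathsf N)=1$.*
3. *Its total cost satisfies*
$$
\mathbb E[\mathrm{Cost}^p]\le C\,\mathbb E[\mathsf G]^{-p}\sum_{k=1}^T\mathbb E[\Lambda_k^{-c}]^{1/2}.
$$

*Proof.* Part 1 follows from Lemma A.4 and the Markov property.

A round of Algorithm 3 leads to another round with probability $\mathbb E[(1-\mathsf G)\mathbf 1_{\mathsf N}]$. Summing over rounds gives
$$
Q(\varphi)=\frac{\mathbb E[\varphi\,\mathsf G\,\mathbf 1_{\mathsf N}]}{\mathbb E[\mathsf G\,\mathbf 1_{\mathsf N}]+\mathbb P(\mathsf N^c)}.
$$
The denominator is at least $\mathbb E[\mathsf G]$, so $Q\le\pi$. The total mass is one exactly when $\mathbb P(\mathsf N^c)=0$. This proves part 2.

For part 3 we may assume that the right side is finite, so that $\mathbb P(\mathsf N)=1$. Integrate the bound of Lemma A.4 over the law of $(\theta,X_{k-1})$ and apply the Cauchy–Schwarz inequality. The $p$-th moment of the cost of one round is then at most $C\sum_k\mathbb E[\Lambda_k^{-c}]^{1/2}$. Each round succeeds with probability $\mathbb E[\mathsf G]$, and (A.4) completes the proof. ∎

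When $\mathbb P(\mathsf N)=1$, Algorithm 2 can also serve as the transition step of a bootstrap particle filter. For $\nu$-almost every $\theta$, this gives a non-negative unbiased estimator of the continuous-time likelihood. The particle marginal Metropolis–Hastings method [1] then targets $\pi$ itself.

We next give a condition under which the bound in part 3 is finite. Put $V_j=s_j$ for $j\ge1$, $V_0=b-\frac12\sum_j(\partial_xs_j)s_j$ and $[V,F]=(\partial_xF)V-(\partial_xV)F$. Let $\mathcal V_0=\{V_1,\dots,V_m\}$ and
$$
\mathcal V_{i+1}=\mathcal V_i\cup\big\{\partial_tF+[V_0,F],\ [V_1,F],\dots,[V_m,F]:F\in\mathcal V_i\big\}.
$$
Set $H_L(t,x)=\min_{|v|=1}\sum_{F\in\mathcal V_L}(v^\top F(t,x))^2$.

**(A1)** For some $L$, the variables $1/H_L(k,X_k)$, $k=0,\dots,T-1$, have moments of all orders under $\mathbb P$.

This holds, for instance, if $H_L(t,x)\ge C^{-1}\langle x\rangle^{-C}$ uniformly in $t$ and $\theta$. So Hörmander's condition may degenerate polynomially at infinity.

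**Theorem 4.2.** *Assume (D1) and (A1), and let $p\ge1$. Algorithm 3, set up as in Theorem 4.1, is exact and $\mathbb E[\mathrm{Cost}^p]<\infty$. Hence, for $\varphi\in L^2(\pi)$ and $\epsilon\in(0,1)$, there is an unbiased estimator of $\pi(\varphi)$ with MSE at most $\epsilon^2\operatorname{Var}_\pi(\varphi)$ and expected cost $\mathcal O(\epsilon^{-2})$, counting an evaluation of $\varphi$ as one unit.*

*Proof.* By Lemma A.5, each $\Lambda_k^{-1}$ has moments of all orders. Apply Theorem 4.1, and average $\varphi$ over $\lceil\epsilon^{-2}\rceil$ independent outputs. ∎

Finally we turn to necessity. The second part of the next theorem uses the following assumption.

**(A2)** For each $\theta$, the functions $a(t,\cdot,\cdot)$, $\sigma(t,\cdot,\cdot)$ and $\xi(\cdot,y)$ extend holomorphically to a strip $\{|\operatorname{Im}|<\epsilon_1\}$, where their first derivatives are bounded uniformly in $t$ and $y$.

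**Theorem 4.3.** *Assume (D1).*

1. *If an algorithm is locally sound at the model, then its output law is absolutely continuous with respect to Lebesgue measure, whatever its cost.*
2. *If (A2) also holds, the following are equivalent:*
   - *(a) some locally sound algorithm is exact;*
   - *(b) $\pi$ has a Lebesgue density;*
   - *(c) $\mathbb P(\mathsf N)=1$;*
   - *(d) Algorithm 3, set up as in Theorem 4.1 with $B>B_r$, is exact.*

*Proof.* Part 1 is Lemma A.6, and it shows that (a) implies (b).

Since $\mathsf G>0$, the posterior is equivalent to the law of $(\theta,X_{1:T})$ under $\mathbb P$. So (b) implies that $X_{1:T}$ has a density under $\mathbb P_\theta$ for $\nu$-almost every $\theta$. Lemma A.7 then gives (c).

Theorem 4.1 shows that (c) implies (d). As $B>B_r$, it also shows that Algorithm 3 is locally sound, so (d) implies (a). ∎

Without (A2), condition (c) is still sufficient and condition (b) is still necessary. We do not settle the case of smooth, non-analytic models that satisfy (b) but not (c).

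## 5 Examples

### 5.1 Models with Finite Expected Cost

In these examples the parameters range over a compact set, and (D1) is assumed. Condition (A1) can be checked without knowing the laws $\mu_t$.

*Kuramoto models.* The two models of [16] have drift $\theta+\int\sin(x-y)\mu_t(dy)$ and diffusion coefficient $\sigma$ or $\sigma/(1+x^2)$, with $\sigma>0$. In both, $H_0(t,x)\ge\sigma^2\langle x\rangle^{-4}$.

*Kinetic models.* Let $X=(X^1,X^2)$ with $dX^1=X^2dt$ and $dX^2=b^2(t,X)\,dt+\sigma\,dW$, where $\sigma$ is constant and invertible. The force $b^2$ may depend on the law. If $\sigma_j$ is the $j$-th column of $\sigma$, then $V_j=(0,\sigma_j)$ and $[V_0,V_j]=-(\sigma_j,(\partial_{x^2}b^2)\sigma_j)$. Since $\partial_{x^2}b^2$ is bounded, $H_1$ is bounded below. This covers the Vlasov–Fokker–Planck equation with smooth Lipschitz forces as in (D1), and the Kuramoto model with inertia.

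*Self-propelled particles.* Let a planar position move with velocity $(\cos\phi,\sin\phi)$. Let the angle $\phi$ have a mean-field drift and constant non-zero noise. The fields $V_1$, $[V_0,V_1]$ and $[V_1,[V_0,V_1]]$ are bounded and have constant non-zero determinant. So $H_2$ is bounded below.

### 5.2 Ellipticity at Every Point

If $\sigma\sigma^\top$ is positive definite everywhere, then every $\gamma_k$ is invertible and Algorithm 3 is exact. The next result shows that this hypothesis cannot replace (A1) in Theorem 4.2.

**Proposition 5.1.** *Let $d=m=T=2$, $x_0=0$, $a=0$, $\sigma(x)=\operatorname{diag}(1,e^{-(x^1)^4})$, and let $G$ be constant. For every locally sound exact algorithm, the number $\mathcal Q$ of drift evaluations satisfies $\mathbb E[\mathcal Q^p]=\infty$ for all $p>0$.*

*Proof.* Let $R$ be large, $\epsilon=e^{-R^4}$ and $\Delta=X^2_2-X^2_1$. Given the first coordinate, $\Delta$ is a centred Gaussian variable. Its standard deviation is at most $\epsilon$ if $X^1\ge R$ throughout $[1,2]$. Hence $\mathbb P(|\Delta|\le\epsilon)\ge C^{-1}e^{-R^2}$. A centred Gaussian density is at most $1/|y|$ at $y$, so also $\mathbb P(|\Delta+v|\le\epsilon)\le4\epsilon/v$ for $v>0$.

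Divide $(1,2)$ into $2n$ equal open intervals. Each supports a bump with $C^r$ norm at most $\epsilon_0$ and integral $v=C^{-1}n^{-r-1}$. Adding this bump to the second component of the drift replaces $\Delta$ by $\Delta+v$. It does not alter a run that makes no drift evaluation in that interval. By soundness for the perturbed model, the probability that a run avoids the interval and outputs $|\Delta|\le\epsilon$ is at most $4\epsilon/v$.

A run with $\mathcal Q\le n$ avoids at least half of the intervals. Averaging over the intervals, and using exactness, gives
$$
\mathbb P(\mathcal Q>n)\ge C^{-1}e^{-R^2}-C\epsilon\,n^{r+1}.
$$
Take $n=\lceil\epsilon^{-1/(2r+2)}\rceil$. Then $n^p\,\mathbb P(\mathcal Q>n)\to\infty$ as $R\to\infty$. ∎

## A Technical Proofs

In Lemmata A.1–A.4, the exponents $c$ depend only on the dimensions and on the fixed parameters in the statement. The constants $C$ may also depend on $T$ and on a bound for $B_r$, where $r$ is determined by the same quantities as $c$. Both may change from line to line. Neither depends on $\theta,k,x,n$ or $h$.

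We use standard facts about SDEs whose coefficients have bounded derivatives [18, 26]. Solutions have versions that are smooth in the initial point and in parameters. Derivatives of the flow, and the inverse Jacobian, have moments bounded uniformly in the initial point. Each Malliavin–Sobolev norm of a solution started at $z$ is at most $C\langle z\rangle$, where $C$ involves finitely many derivative bounds.

Formula (3.2) holds for all $i$ and $\alpha$. By induction on $i$, it shows that $b$ and $s$ are smooth in $(t,x)$ with bounded derivatives of every positive order. The same is true of the $\beta_j$ for both choices of $Z$, and $\beta_1,\dots,\beta_m$ are bounded.

**Lemma A.1.** *For each $\delta'>0$ one can choose $\rho$ and $q$ so that the following holds. Given $k$, $x$ and $\eta\in(0,1]$, Algorithm 1 with a suitable $h$ returns a measure $\widehat\kappa$ such that*
$$
|\widehat\kappa(f)-\mathbb E_{k,x}f(X_k,\Gamma_k)|\le\eta\|f\|_{C^\rho}\quad\text{for all }f.
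$$
*The cost and the number of atoms are at most $C\langle x\rangle^c\eta^{-\delta'}$.*

*Proof.* Put $\|f\|_{\rho,q}=\max_{|\alpha|\le\rho}\sup_z\langle z\rangle^{-q}|\partial^\alpha f(z)|$. Choose $q\ge1$, depending only on $\rho$, so large that:

- $|\beta_{\mathbf j}(t,z)|\le C\langle z\rangle^q$ for $\|\mathbf j\|\le\rho+1$;
- the integrands in (3.2), as functions of $y$, have $\|\cdot\|_{\rho,q}$ norm at most $C\langle x\rangle$;
- errors of size $\epsilon\langle x\rangle$, with $\epsilon$ bounded, in the $M_{i,\alpha}$ and in the derivatives of $a,\sigma$ produce errors at most $C\epsilon\langle z\rangle^q$ in the $\beta_{\mathbf j}$.

This is possible because these expressions are polynomials, of degree bounded in terms of $\rho$, in quantities of at most linear growth.

*Step 1: the scheme with inexact coefficients.* Run the scheme for $Z$ from a point $z_0$. Suppose that at the $i$-th step $|\widetilde\beta_{\mathbf j}-\beta_{\mathbf j}|\le\eta_i\langle z\rangle^q$, where $\eta_i\le\sqrt h$.

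An atom that moves has $\langle z\rangle^q\le h^{-1/2}$. The words of weight one contribute $\sqrt h$ times a bounded centred variable to its displacement. The other words contribute at most $Ch\langle z\rangle\le C\sqrt h$. By Taylor's formula, the first stage therefore multiplies the integral of any fixed power $\langle z\rangle^c$ by at most $1+Ch$. So does the second stage, because it preserves mass and mean in each cube. Hence these integrals stay below $C\langle z_0\rangle^c$.

All atoms other than $z_0$ lie in a ball of radius $Ch^{-1/2}$. There are thus at most $Ch^{-D}$ atoms, where $D=d+d^2$.

Let $\|f\|_{\rho,q}\le1$, let $t_i$ be the grid times, and put $u_i(z)=\mathbb E[f(Z_{t_n})\mid Z_{t_i}=z]$. Then $\|u_i\|_{\rho,q}\le C$. We compare $u_i(z)$ with the mean of $u_{i+1}$ after the first stage. If the atom $z$ moves, there are three errors.

- The Itô–Taylor expansion [17, Chapter 5] writes the true increment, in law, as $\sum_{\|\mathbf j\|<\rho}h^{\|\mathbf j\|/2}\beta_{\mathbf j}\mathcal I_{\mathbf j}$ plus a remainder. The remainder consists of iterated integrals of weight $\rho$ or $\rho+1$, so each of its $L^{p'}$ norms is at most $Ch^{\rho/2}\langle z\rangle^c$. Dropping it causes an error of at most $Ch^{\rho/2}\langle z\rangle^c$.
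- Replacing $\mathcal I$ by $\widehat{\mathcal I}$ preserves the mean of the Taylor polynomial of $u_{i+1}$ of degree $\rho-1$ at $z$. The error is again at most $Ch^{\rho/2}\langle z\rangle^c$.
- Replacing $\beta_{\mathbf j}$ by $\widetilde\beta_{\mathbf j}$ changes the increment by at most $C\sqrt h\,\eta_i\langle z\rangle^q$. It changes the mean increment by at most $Ch\eta_i\langle z\rangle^q$, since the terms of weight one are centred. Expanding $\nabla u_{i+1}$ about $z$ bounds the error by $Ch\eta_i\langle z\rangle^c$.

If the atom does not move, the error is at most $C\langle z\rangle^q\le Ch^{\rho/2}\langle z\rangle^{q+q\rho}$. In the second stage, Taylor's formula in each cube bounds the error per unit mass by $Ch^{\rho/2}\langle z\rangle^q$.

Let $e_n$ be the supremum, over $\|f\|_{\rho,q}\le1$, of the error after $n$ steps. Summing the local errors and using the moment bounds gives
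$$
e_n\le C\langle z_0\rangle^c\sum_{i<n}\big(h^{\rho/2}+h\eta_i\big).\tag{A.1}
$$

*Step 2: the coefficient errors.* Let $e_n$ now refer to step 1 of Algorithm 1. Suppose that $e_n\le1$ and that the moment bounds hold for $\kappa_{nh}$. Each difference quotient has error at most $Ch^\rho$.

We claim that the error in $M_{i,\alpha}(nh,x)$ is at most $C(e_n+h^\rho)\langle x\rangle$, and we use induction on $i$. Integrating the true integrand against $\kappa_{nh}$ instead of $\mu_{nh}$ causes an error of at most $Ce_n\langle x\rangle$. By the induction hypothesis, the computed integrand differs from the true one by at most $C(e_n+h^\rho)\langle y\rangle^c$. The moment bounds control its integral, which proves the claim. For both choices of $Z$ we may therefore take, at time $nh$,
$$
\eta_n=C(e_n+h^\rho).\tag{A.2}
$$

*Step 3: conclusion.* As long as the earlier $\eta_i$ are at most $\sqrt h$, (A.1), (A.2) and Gronwall's lemma give $e_n+\eta_n\le Ch^{\rho/2-1}$. Since $\rho\ge4$, this is below $\sqrt h$ once $h\le1/C$. By induction on $n$, the bound holds up to time $T$.

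Applying (A.1) to $(X,\Gamma)$ now gives an error of at most $C\langle x\rangle^ch^{\rho/2-1}$. The work in each step is at most quadratic in the number of atoms, so the total cost is at most $Ch^{-1-2D}$. Choose $\rho$ with $(1+2D)/(\rho/2-1)\le\delta'$. Then take the largest admissible $h$ for which the error bound is at most $\eta$. ∎

**Lemma A.2.** *The layer $g_n$ is a smooth density. For every $\ell\in\mathbb N$,*
$$
\|g_n\|_{C^\ell}+\sup_y\langle y\rangle^\ell g_n(y)\le C(2^n\langle x\rangle)^c.
$$

*Proof.* Work under $\mathbb E_{k,x}$. Let $\mathrm D$ be the Malliavin derivative on $[k-1,k]$ and $\mathrm D^*$ its adjoint. The Malliavin matrix of $X_k$ is $\gamma_k$. Define
$$
R=\psi_{n+1}(\Lambda_k)\,\Lambda_k^{-1}\,\Gamma_k\operatorname{adj}(\overline\Gamma_k),
$$
with $R=0$ when $\Lambda_k=0$. Then $R=\gamma_k^{-1}$ on $\{\Lambda_k\ge2^{-n}\}$. Both $R$ and $\chi_n(\Lambda_k)$ are smooth functions of $\Gamma_k$, with derivatives of each order bounded by $C2^{cn}$. Each of their Malliavin–Sobolev norms is therefore at most $C(2^n\langle x\rangle)^c$.

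Let $\Phi$ be a smooth Wiener functional that vanishes on $\{\Lambda_k<2^{-n}\}$. Duality gives
$$
\mathbb E_{k,x}[\partial_if(X_k)\Phi]=\mathbb E_{k,x}\Big[f(X_k)\,\mathrm D^*\Big(\Phi\sum_jR_{ij}\mathrm DX_k^j\Big)\Big].
$$
The new weight vanishes on the same event, because $\mathrm D^*$ is local. So the formula can be iterated. Meyer's inequalities state that $\mathrm D^*$ is bounded between Malliavin–Sobolev spaces with the loss of one derivative; see [26, Chapter 1] for both facts.

Start from $\Phi=X_k^\alpha\chi_n(\Lambda_k)$, where $X_k^\alpha$ is a monomial of degree at most $\ell$, and take $f(y)=e^{\mathrm iu\cdot y}$. Iterating $\ell+d+1$ times gives
$$
\big|\mathbb E_{k,x}[e^{\mathrm iu\cdot X_k}X_k^\alpha\chi_n(\Lambda_k)]\big|\le C(2^n\langle x\rangle)^c\langle u\rangle^{-\ell-d-1}.
$$
Fourier inversion proves the lemma. ∎

**Lemma A.3.** *Properties (P1) and (P2) hold for suitable $C_0$ and $c_0$.*

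*Proof.* Take $\rho$ from Lemma A.1 with $\delta'=\delta/2$, and fix an integer $\ell\ge\max(d+\rho,3d/\delta)$. Let $K\ge1$ denote a quantity of the form $C(2^n\langle x\rangle)^c$, enlarged as needed.

The number $S_n$ is the expectation of a function of $\Gamma_k$ with $C^\rho$ norm at most $K$. So Lemma A.1 gives (P1) for $S_n$, and hence for $w_n$.

Let $\mathcal K$ be a Gaussian density times a polynomial, with integral one and vanishing moments of degrees $1,\dots,\ell-1$. For $\epsilon\le1$ put $\mathcal K_\epsilon=\epsilon^{-d}\mathcal K(\cdot/\epsilon)$. Lemma A.2 and Taylor's formula give
$$
\big|g_n(y)-\mathbb E_{k,x}[\chi_n(\Lambda_k)\mathcal K_\epsilon(y-X_k)]\big|\le K\epsilon^\ell.\tag{A.3}
$$
The test function here has $C^\rho$ norm at most $K\epsilon^{-d-\rho}\le K\epsilon^{-\ell}$. Choose $\epsilon^\ell=\eta/(2K)$, and apply Lemma A.1 with tolerance $\eta^2/(4K^2)$. This proves (P1) for $g_n(y)$.

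For (P2) we may assume $w_n>0$. By (A.3), $g_n\le C\epsilon^{-d}w_n+K\epsilon^\ell$. Taking $\epsilon=w_n^{1/\ell}$ gives $g_n\le Kw_n^{1-d/\ell}$. Lemma A.2 also gives $g_n(y)\le K\langle y\rangle^{-\ell}$. The geometric mean of these bounds, with weights $1-2d/\ell$ and $2d/\ell$, yields
$$
g_n(y)\le Kw_n^{1-3d/\ell}\langle y\rangle^{-2d}.
$$
Since $3d/\ell\le\delta$ and $\langle y\rangle^{-2d}\le C\varpi(y)$, this proves (P2). ∎

We record a bound for repeated trials. Suppose that independent, identically distributed trials are made until the first success, and that each succeeds with probability $\alpha$. Whether the $i$-th trial takes place is independent of its cost. Minkowski's inequality therefore gives
$$
\|\text{total cost}\|_{L^p}\le\|\text{cost of one trial}\|_{L^p}\sum_{i\ge0}(1-\alpha)^{i/p}\le\frac p\alpha\,\|\text{cost of one trial}\|_{L^p}.\tag{A.4}
$$

**Lemma A.4.** *The output of Algorithm 2 has sub-probability law $\mathbb P_{k,x}(X_k\in\cdot\,,\Lambda_k>0)$. The $p$-th moment of its cost is at most $C\langle x\rangle^c\,\mathbb E_{k,x}[\Lambda_k^{-c}]^{1/2}$.*

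*Proof.* Every comparison ends almost surely, since ties have probability zero. Step 1 selects $n$ with probability $w_n$. If $w_n>0$, step 2 ends by the time $\eta\le w_n/4$, and then $w_n\le\widetilde w+\eta\le2w_n$. By (P2), $g_n\le M\varpi$, so step 3 outputs a point with density $g_n/w_n$. The output therefore has density $\sum_ng_n$, which proves the first assertion.

By (P1), comparing two numbers at distance $u$ costs at most $CK_n(1+u^{-\delta})$. Recall that $\delta p=1/4$, and put $\tau_n=1-S_{n-1}\ge w_n$. The comparison with $S_n$ is made only if $U\ge S_{n-1}$. The $p$-th moment of its cost is thus at most
$$
CK_n^p\int_{S_{n-1}}^1|u-S_n|^{-1/4}du\le CK_n^p\tau_n^{3/4}.
$$

Suppose that layer $n$ is selected. Step 2 costs at most $CK_nw_n^{-\delta}$. Integrating first over $U'$, the $p$-th moment of the cost of one trial in step 3 is at most
$$
CK_n^p\Big(1+M^{-1/4}\int\varpi^{3/4}\Big)\le CK_n^pw_n^{-1/4},
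$$
because $M\ge w_n$ and $\varpi^{3/4}$ is integrable. A trial succeeds with probability $w_n/M\ge w_n^\delta/(2K_n)$. By (A.4), the cost of steps 2–3 has conditional $L^p$ norm at most $CK_n^2w_n^{-2\delta}$.

Since $1/p-2\delta=1/(2p)$, summing over $n$ gives
$$
\|\mathrm{Cost}\|_{L^p}\le C\sum_{n\ge1}K_n^2\,\tau_n^{1/(2p)}.
$$
Finally, $\tau_n\le\mathbb P_{k,x}(\Lambda_k<2^{2-n})\le2^{(2-n)c}\,\mathbb E_{k,x}[\Lambda_k^{-c}]$. With $c=2p(2c_0+1)$ the series is geometric, and the bound follows. ∎

**Lemma A.5.** *Under (D1) and (A1), each $\Lambda_k^{-1}$ has moments of all orders under $\mathbb P$.*

*Proof.* This is the usual probabilistic proof of Hörmander's theorem, with a random starting point and smooth time dependence. Call a family of events indexed by $\epsilon$ *negligible* if its probability is $\mathcal O(\epsilon^{n})$ for every $n$.

We use Norris' lemma [24] in the form given in [14, Section 4]. Let $dN=\alpha\,dt+\beta\cdot dW$ on a unit interval, where $\alpha,\beta$ are adapted and their $C^{1/3}$ norms have moments of all orders. Then, for a universal $\varsigma>0$, the event
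$$
\{\|N\|_\infty<\epsilon,\ \|\alpha\|_\infty+\|\beta\|_\infty>\epsilon^\varsigma\}
$$
is negligible, with constants that depend only on those moments.

On $[k-1,k]$ put $J_t=J_{k-1,t}$ and $\mathcal C=J_k^{-1}\gamma_kJ_k^{-\top}$. For a unit vector $v$, let $N_F(t)=v^\top J_t^{-1}F(t,X_t)$. Then $v^\top\mathcal Cv=\sum_{j\ge1}\int N_{V_j}^2dt$, and Itô's formula gives
$$
dN_F=\Big(N_{\partial_tF+[V_0,F]}+\tfrac12\sum_{j\ge1}N_{[V_j,[V_j,F]]}\Big)dt+\sum_{j\ge1}N_{[V_j,F]}\,dW^j.
$$
The fields in $\bigcup_i\mathcal V_i$ and their derivatives grow polynomially. So the norms $\|N_F\|_{C^{1/3}}$ have moments of all orders, uniformly in $v$.

Suppose that $v^\top\mathcal Cv\le\epsilon$. We have $\|N\|_\infty\le C\|N\|_{L^2}^{2/5}\|N\|_{C^{1/3}}^{3/5}$. Hence, outside a negligible event, each $\|N_{V_j}\|_\infty$ is at most a positive power of $\epsilon$.

Norris' lemma passes this property from $F$ to $[V_j,F]$ and to the drift of $N_F$. A second application passes it to $[V_j,[V_j,F]]$, and hence to $\partial_tF+[V_0,F]$. It therefore holds for all $F\in\mathcal V_L$. Evaluating at $t=k-1$ bounds $H_L(k-1,X_{k-1})$ by a positive power of $\epsilon$. By (A1), that event is negligible.

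So $\{v^\top\mathcal Cv\le\epsilon\}$ is negligible, uniformly in $v$. Since $\mathcal C$ has moments of all orders, so does $1/\det\mathcal C$, by [26, Lemma 2.3.1]. The lemma follows from $\Lambda_k^{-1}=\det(I_d+\gamma_k)(\det J_k)^{-2}(\det\mathcal C)^{-1}$. ∎

**Lemma A.6.** *Under (D1), the output law $Q$ of a locally sound algorithm is absolutely continuous.*

*Proof.* Let $\mathsf Z\subset\Theta\times\mathbb R^{dT}$ be a Lebesgue-null Borel set. Its section $\mathsf Z_\theta$ is null for $\nu$-almost every $\theta$.

Fix $h\in(0,1)$. Choose smooth functions $\zeta_k\ge0$, supported in $(k-h,k)$, with integral one. For $v=(v_1,\dots,v_T)\in\mathbb R^{dT}$, let $X^v$ solve (2.1) with $\sum_k\zeta_k(t)v_k$ added to the drift. Let $\pi^v$ be the corresponding posterior.

Put $p'=dT+1$. The coefficients are Lipschitz in the state and the law. The Burkholder–Davis–Gundy and Gronwall inequalities give
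$$
\sup_t\|X_t^v-X_t^{v'}\|_{L^{p'}}\le C|v-v'|,
$$
with $C$ independent of $h$ and $\theta$. If $v$ and $v'$ differ only in the $k$-th block, the two solutions agree until time $k-h$. Hence
$$
\|X_k^v-X_k^{v'}-(v_k-v_k')\|_{L^{p'}}\le C\sqrt h\,|v_k-v_k'|.
$$

These bounds on difference quotients show that $v\mapsto X^v_{1:T}$ has a continuous version in $W^{1,p'}_{\rm loc}$. Since $p'>dT$, this version is differentiable almost everywhere [13, Chapter 6]. Its Jacobian is block triangular. Over any ball, the average of $\mathbb E_\theta|\partial_{v_k}X_k^v-I_d|^{p'}$ is at most $Ch^{p'/2}\le Ch$. So the average probability that the Jacobian is singular is at most $Ch$.

By the area formula [13, Chapters 3 and 6], the set of $v$ at which the Jacobian is invertible and $X^v_{1:T}\in\mathsf Z_\theta$ is null. Integrating over $\theta$, we find that every ball contains a $v$ with
$$
\mathbb P\big((\theta,X^v_{1:T})\in\mathsf Z\big)\le Ch .
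$$
Take such a $v$ so close to zero that the algorithm is sound for the perturbed model. By continuity of $G$, we may also require the perturbed normalizing constant to be at least $\mathbb E[\mathsf G]/2$. Then $\pi^v(\mathsf Z)\le2Ch/\mathbb E[\mathsf G]$.

Let $\mathsf B_h$ be the event that the unperturbed run halts and evaluates the drift at some time in $\bigcup_k(k-h,k)$. A halting run outside $\mathsf B_h$ is the same for both models. Soundness therefore gives
$$
Q(\mathsf Z)\le\mathbb P(\mathsf B_h)+\pi^v(\mathsf Z)\le\mathbb P(\mathsf B_h)+2Ch/\mathbb E[\mathsf G].
$$
A halting run makes finitely many evaluations, so $\mathsf B_h$ decreases to the empty set as $h\downarrow0$. Hence $Q(\mathsf Z)=0$. ∎

The last lemma is a Sard theorem for $X_{1:T}$, viewed as a function of the Brownian path.

**Lemma A.7.** *Assume (D1) and (A2), and fix $\theta$. Either $\mathbb P_\theta(\mathsf N)=1$, or the law of $X_{1:T}$ is singular with respect to Lebesgue measure.*

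*Proof.* Let $\boldsymbol\gamma$ be the Malliavin matrix of $X_{1:T}$. It equals $\mathbf J\operatorname{diag}(\gamma_1,\dots,\gamma_T)\mathbf J^\top$, where $\mathbf J$ is block triangular with entries $J_{j,k}$, $j\le k$, and identity diagonal blocks. So $\mathsf N$ is the event that $\boldsymbol\gamma$ is invertible.

Let $l$ be the essential supremum of the rank of $\boldsymbol\gamma$. If $l=0$, then $X_{1:T}$ is constant, so assume $l\ge1$.

Let $(e_i)$ be an orthonormal basis of $L^2([0,T],\mathbb R^m)$ consisting of smooth functions, and put $E_i=\int_0^\cdot e_i$. For $z$ with a fixed finite number of coordinates, set
$$
\Phi(W;z)=X_{1:T}\Big(W+\sum_iz_iE_i\Big).
$$
This is obtained by solving the frozen SDE with drift $b+\sum_iz_ise_i$. We take a version that is smooth in $z$.

The vectors $\partial_{z_i}\Phi(W;0)$, $i\ge1$, span the range of $\boldsymbol\gamma$. After relabelling the basis and the coordinates, we may write $\Phi=(\Phi_1,\Phi_2)\in\mathbb R^l\times\mathbb R^{dT-l}$ in such a way that
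$$
\mathcal M(W)=\det\partial_{(z_1,\dots,z_l)}\Phi_1(W;0)
$$
is non-zero with positive probability.

*Step 1: $\mathcal M\ne0$ almost surely.* By (A2), $b(t,\cdot)$ and $s(t,\cdot)$ are holomorphic with bounded derivatives on some strip. Extend them to $\mathbb C^d$ by composing with $x+\mathrm iy\mapsto x+\mathrm i\phi(y)$. Here $\phi$ is smooth and compactly supported, equals the identity near zero, and takes values well inside the strip. The extensions have bounded derivatives and are holomorphic on a thinner open strip.

The solution is now defined and smooth for complex $z$. For fixed $z$, its derivative in $\bar z_i$ starts from zero and solves a homogeneous linear SDE until the path leaves the thinner strip. It therefore vanishes until then. Apply this to rational $z$ and use continuity. Almost surely, $\Phi(W;\cdot)$ is holomorphic on the open set of $z$ whose paths stay in that strip. This set contains all real $z$.

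Consequently, for each $i$, the map $\tau\mapsto\mathcal M(W+\tau E_i)$ has a real-analytic version. Its zero set is either null or all of $\mathbb R$. Up to null sets, the event $\{\mathcal M=0\}$ thus does not depend on the Gaussian coordinate $\int e_i\cdot dW$, for any $i$. By Kolmogorov's zero–one law, it has probability zero.

If $l=dT$, this proves $\mathbb P_\theta(\mathsf N)=1$. From now on let $l<dT$ and $z\in\mathbb R^l$.

*Step 2: rotating the Brownian motion does not increase the rank.* Let $W'$ be an independent copy of $W$, and put
$$
W^\alpha=W\cos\alpha+W'\sin\alpha,\qquad \dot W^\alpha=-W\sin\alpha+W'\cos\alpha .
$$
For each $\alpha$, these are independent Brownian motions. The field $\Psi(\alpha,z)=\Phi(W^\alpha;z)$ comes from an SDE driven by $(W,W')$ with parameters $(\alpha,z)$. So it has a smooth version.

Fix $(\alpha,z)$, and let $\boldsymbol\gamma'$ be $\boldsymbol\gamma$ evaluated at $W^\alpha+\sum_iz_iE_i$. By the Cameron–Martin theorem, it has rank at most $l$ almost surely. The vectors $\partial_{z_i}\Psi$ lie in its range. Differentiating the SDE in $\alpha$ gives
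$$
\partial_\alpha X_k=J_{0,k}\int_0^kJ_{0,u}^{-1}\,s(u,X_u)\,d\dot W_u^\alpha,
$$
with $X$ and $J$ evaluated at the same shifted path. Given $W^\alpha$, the vector $\partial_\alpha\Psi$ is therefore centred Gaussian with covariance $\boldsymbol\gamma'$. So it too lies in the range of $\boldsymbol\gamma'$.

Taking rational $(\alpha,z)$ and using continuity of minors, we conclude that almost surely
$$
\operatorname{rank}d\Psi(\alpha,z)\le l\quad\text{for all }(\alpha,z).\tag{A.5}
$$

*Step 3: local graphs.* Let $\mathsf U\ni0$ and $\mathsf O$ be open balls in $\mathbb R^l$ with rational centres and radii. Call a smooth map $f=(f_1,f_2)$ *regular* if:

- $f_1$ is injective on $\overline{\mathsf U}$, with invertible derivative there;
- $\overline{\mathsf O}\subset f_1(\mathsf U)$ and $f_1(0)\in\mathsf O$.

This is an open condition in $C^1(\overline{\mathsf U})$. For regular $f$, define the continuous function $\Upsilon(f)=f_2\circ(f_1|_{\mathsf U})^{-1}$ on $\overline{\mathsf O}$. Its graph is Lebesgue-null and contains $f(0)$.

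Let $\mathsf E$ be the set of paths $W$ for which $\Phi(W;\cdot)$ is regular, and write $\Upsilon(W)$ for the associated function. By Step 1 and the inverse function theorem, the countably many sets $\mathsf E$ cover almost every path.

If $W\in\mathsf E$, then $\Psi(\alpha,\cdot)$ is regular for $\alpha$ in a random interval $[0,\alpha_0)$. For $y\in\overline{\mathsf O}$, let $z(\alpha)\in\mathsf U$ solve $\Psi_1(\alpha,z(\alpha))=y$. The vector $(1,\dot z)$ lies in the kernel of $d\Psi_1$. Since $d\Psi_1$ has rank $l$, (A.5) shows that this kernel is also the kernel of $d\Psi$. Hence $\Psi_2(\alpha,z(\alpha))$ is constant, that is,
$$
\Upsilon(\Psi(\alpha,\cdot))=\Upsilon(W)\quad\text{for }0\le\alpha<\alpha_0.\tag{A.6}
$$

*Step 4: only countably many graphs occur.* Let $\mathsf E_0$ be the part of $\mathsf E$ on which $\Upsilon(W)$ is not an atom of its law. Suppose that $\mathsf E_0$ has positive probability. By (A.6), there is a fixed $\alpha\in(0,\pi/2)$ such that
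$$
\mathbb P_\theta\big(W\in\mathsf E_0,\ W^\alpha\in\mathsf E_0,\ \Upsilon(W)=\Upsilon(W^\alpha)\big)>0.\tag{A.7}
$$

Given $\epsilon>0$, partition $\mathsf E_0$ according to the value of $\Upsilon$ into sets $\mathsf E_i$, $i\ge1$, of probability at most $\epsilon$. Nelson's hypercontractivity theorem [22] gives $\mathbb E[f(W)f(W^\alpha)]\le\|f\|_{L^{1+\cos\alpha}}^2$. Apply it to the indicators of the $\mathsf E_i$. The probability in (A.7) is then at most
$$
\sum_{i\ge1}\mathbb P_\theta(\mathsf E_i)^{2/(1+\cos\alpha)}\le\epsilon^{(1-\cos\alpha)/(1+\cos\alpha)}.
$$
Letting $\epsilon\to0$ gives a contradiction.

On each set $\mathsf E$, the function $\Upsilon(W)$ therefore takes countably many values, up to a null set. So $X_{1:T}$ lies almost surely in a fixed countable union of null graphs, and its law is singular. ∎

## References

[1] Andrieu, C., Doucet, A. & Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B*, 72.

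[2] Awadelkarim, E. & Jasra, A. (2024). Multilevel particle filters for partially observed McKean–Vlasov stochastic differential equations. arXiv:2404.15606.

[3] Bally, V. & Caramellino, L. (2014). On the distances between probability density functions. *Electron. J. Probab.*, 19.

[4] Bayer, C. & Teichmann, J. (2006). The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.*, 134.

[5] Beskos, A. & Roberts, G. O. (2005). Exact simulation of diffusions. *Ann. Appl. Probab.*, 15.

[6] Blanchet, J., Jin, J. & Liu, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

[7] Blanchet, J. & Zhang, F. (2020). Exact simulation for multivariate Itô diffusions. *Adv. Appl. Probab.*, 52.

[8] Bouleau, N. & Hirsch, F. (1991). *Dirichlet Forms and Analysis on Wiener Space*. De Gruyter.

[9] Chaudru de Raynal, P.-E. & García Trillos, C. A. (2015). A cubature based algorithm to solve decoupled McKean–Vlasov forward–backward stochastic differential equations. *Stochastic Process. Appl.*, 125.

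[10] Crisan, D. & McMurray, E. (2019). Cubature on Wiener space for McKean–Vlasov SDEs with smooth scalar interaction. *Ann. Appl. Probab.*, 29.

[11] Devroye, L. (1986). *Non-Uniform Random Variate Generation*. Springer.

[12] Devroye, L. & Neininger, R. (2002). Density approximation and exact simulation of random variables that are solutions of fixed-point equations. *Adv. Appl. Probab.*, 34.

[13] Evans, L. C. & Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

[14] Hairer, M. (2011). On Malliavin's proof of Hörmander's theorem. *Bull. Sci. Math.*, 135.

[15] Jasra, A., Maama, M. & Tempone, R. (2025). Parameter estimation for partially observed McKean–Vlasov diffusions. *R. Soc. Open Sci.*, 12.

[16] Jasra, A. & Wu, A. (2025). Bayesian parameter estimation for partially observed McKean–Vlasov diffusions using multilevel Markov chain Monte Carlo. *Stat. Comput.*, 35, 210. arXiv:2504.15588.

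[17] Kloeden, P. E. & Platen, E. (1992). *Numerical Solution of Stochastic Differential Equations*. Springer.

[18] Kunita, H. (1990). *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press.

[19] Kusuoka, S. (1982). Analytic functionals of Wiener process and absolute continuity. In *Functional Analysis in Markov Processes*, Lecture Notes in Math. 923. Springer.

[20] Litterer, C. & Lyons, T. (2012). High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*, 22.

[21] Lyons, T. & Victoir, N. (2004). Cubature on Wiener space. *Proc. R. Soc. Lond. A*, 460.

[22] Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*, 12.

[23] Ning, N. & Wu, A. (2026). Bayesian inference for partially observed McKean–Vlasov SDEs with full distribution dependence. arXiv:2601.12515.

[24] Norris, J. (1986). Simplified Malliavin calculus. In *Séminaire de Probabilités XX*, Lecture Notes in Math. 1204. Springer.

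[25] Nourdin, I., Nualart, D. & Poly, G. (2013). Absolute continuity and convergence of densities for random vectors on Wiener chaos. *Electron. J. Probab.*, 18.

[26] Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

[27] Sznitman, A.-S. (1991). Topics in propagation of chaos. In *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Math. 1464. Springer.
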